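# Parameter Importance Cannot Prevent Forgetting on Any Fixed Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard recipe against catastrophic forgetting is to fix a rich representation and slow down the parameters that matter for old data. RIDDLE does this with hash tables and counters, and elastic weight consolidation does it with the Fisher diagonal. We prove that the recipe fails at polynomial cost, for every representation and every importance rule. Our task has two old class definitions and one new definition in $d$ dimensions, jointly separable by a halfspace with margin $\Omega(d^{-1/3})$. Unless model size times training time is $\exp(\Omega(d^{1/9}))$, there is an update dataset on which any margin gained is lost, almost in full, by an old example. This holds for signed features, for any loss, and for importance values computed with full knowledge of the task. In contrast, $d+1$ linear features with one non-diagonal preconditioner of rank one retain every old example. For hash tables we prove more: below cost $\exp(\Omega(d^{1/3}))$, an entire old class is forgotten on average.

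## 1 Introduction

**Motivation:** Liu, Coleman, Zhang and Shrivastava [12] introduced *Learning with Dynamic Definition* (LDD). A deployed classifier must absorb a new definition, such as a new fraud scheme, without revisiting its original data. Their model, RIDDLE, combines two mechanisms. Hashing sends different inputs to different parameters, and counters lower the learning rate of the parameters that old data used. They prove that the model is a universal approximator and bound its forgetting by a kernel density. They leave the search for better count-based update rules open.

A forgetting bound is useful only if it is small compared with what the update learns. The underlying question is whether some representation and some importance rule can achieve this at reasonable cost. Counterexamples for a particular feature map do not answer it, because being diagonal depends on the basis. An overcomplete representation might contain, for every old task, a subset of features that can be trained safely.

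**Our Result:** We rule out all such representations at once. The contributions are as follows.

- We prove a lower bound of $\exp(\Omega(d^{1/9}))$ for every fixed representation and every choice of per-parameter rates (Theorem 3.3). Below this cost, the ratio of margin lost to margin gained can be forced arbitrarily close to one.
- We show that the obstruction is the lack of coupling between parameters. Preconditioners built from small blocks also fail (Corollary 3.4), while a dense rank-one preconditioner succeeds on the raw inputs (Proposition 3.5).
- For RIDDLE and all other nonnegative features, we prove a lower bound on *average* forgetting, with data chosen independently of the hash functions (Theorem 5.1).

## 2 Related Work

**Parameter Importance:** Elastic weight consolidation (EWC) [10], synaptic intelligence [20] and memory aware synapses [1] store one importance value per parameter. Projection methods [8, 17] store directions instead. Evron et al. [6, 7] construct task sequences on which linear models forget. Recent work argues that the Fisher diagonal misses the relevant curvature or subspace [9, 13]. These analyses take the features or the network as given. They do not exclude a better representation.

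**Lower Bounds over All Architectures:** The closest earlier result is by van Deventer and Bosman [18]. They show that a model whose gradients are nonzero, and exactly orthogonal at all distant inputs, is exponentially large. They ask whether models of polynomial size can learn sequentially without changes to the data or the algorithm. Their dimension count needs exact orthogonality, since $2^d$ nearly orthogonal vectors fit in $O(d)$ dimensions. For models that are linear in their trainable parameters and trained for polynomial time, we give a negative answer in the worst case, even when the algorithm is augmented by arbitrary importance weights.

**Memory Lower Bounds:** Other impossibility results concern the information that a learner must keep [5, 11, 19], or learners restricted to a given feature class [16]. Our task is described by $3d$ bits, and the learner may know all of them.

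**Hypercontractivity and Hashing:** Hypercontractivity is a standard tool for lower bounds on locality-sensitive hashing [14]. Theorem 5.1 is a direct argument of this kind, close in spirit to rectangle bounds for Gap-Hamming [4]. The difficulty of approximating the positive semidefinite cone by polyhedra [3] is a conceptual precursor of our separation. Entrywise powers of Gram matrices are familiar from rank bounds [2]. The main new step is Lemma 4.2, which turns matching kernel moments into a dataset that defeats every training trajectory.

## 3 Parameter Importance for Learning with Dynamic Definition

Inputs lie in $\mathcal X=\{-1,1\}^d$ and labels are $\pm1$. The margin of a predictor $f$ on $(x,y)$ is $yf(x)$. An update dataset $D^u$ is a finite set of inputs with probability weights $\pi$ and a common label $y$.

**Definition 3.1.** Suppose an update on $D^u$ changes the predictor from $f^o$ to $f^u$. Its *gain*, and its *drop* at an old example $(z,y_z)$, are
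$$\mathrm{Gain}=\sum_{x\in D^u}\pi(x)\,y\,\big(f^u(x)-f^o(x)\big),\qquad \mathrm{Drop}(z)=y_z\big(f^o(z)-f^u(z)\big).$$

### 3.1 Architecture

A *representation of size $M$* consists of maps $\phi_1,\dots,\phi_M$ from $\mathcal X$ into the unit balls of real Hilbert spaces. Write $K_j(x,x')=\langle\phi_j(x),\phi_j(x')\rangle$. Each $\phi_j$ may be one scalar feature, or a group of features of any dimension that share a learning rate.

**Definition 3.2.** Given $f^o:\mathcal X\to\mathbb R$ and rates $\eta\in[0,1]^M$, an *update of budget $T$* on $D^u$ is any function
$$f^u=f^o+\sum_{x\in D^u}\alpha_x\sum_{j=1}^M\eta_jK_j(x,\cdot),\qquad \sum_x|\alpha_x|\le T .$$

For the model $\sum_j\langle\theta_j,\phi_j(x)\rangle$ with a 1-Lipschitz loss, this covers the following methods.

- It covers $T$ steps of minibatch SGD with step size $\eta_j$ on $\theta_j$. Zero rates give freezing masks and expert selection.
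- It covers RIDDLE, where the features are cell indicators and $\eta_j$ is any function of the counts, rescaled to $[0,1]$. The hash functions may sit on top of a frozen pretrained network.
- It covers the minimizer of the new loss plus a penalty $\frac12\sum_jF_j\|\theta_j-\theta_j^o\|^2$ with $F_j\ge 1/T$, as in EWC. Stationarity gives the required form with $\eta_j=1/(TF_j)$.

### 3.2 The Task

Let $\rho=d^{-1/3}$. After the representation is fixed, draw $u_+,u_-,u_0$ independently and uniformly from $\mathcal X$. For $a\in\{+,-,0\}$ define
$$\mathcal X_a=\Big\{x:\ \big|\langle u_b,x\rangle-\rho d\,\mathbb 1[a=b]\big|\le \tfrac{\rho d}{100}\ \text{ for all } b\in\{+,-,0\}\Big\}.$$
Let $P_a$ be the product distribution on $\mathcal X$ with mean $\rho u_a$. With high probability it puts almost all its mass on $\mathcal X_a$.

The original dataset consists of $\mathcal X_+$ with label $+1$ and $\mathcal X_-$ with label $-1$. The new definition gives $\mathcal X_0$ a label $y$.

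Joint training is easy. For either $y$, the vector $u_+-u_-+yu_0$ classifies all three regions with normalized margin at least $\rho/4$, so the perceptron makes $O(d^{2/3})$ mistakes. Old and new inputs are also far apart, differing in at least $0.49\,d^{2/3}$ coordinates.

### 3.3 Main Results

**Theorem 3.3.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all large $d$. Let $M,T\ge1$ satisfy*
$$MT\le \exp(c\,d^{1/9}),$$
*and fix any representation of size $M$. With probability at least $1-\exp(-c\,d^{1/3})$ over the task, for every predictor $f^o$ and all rates $\eta$, there are an old example $(z,\sigma)$ and a dataset $D^u\subseteq\mathcal X_0$ with label $-\sigma$ such that:*

1. *$D^u$ has at most $C(MT)^3$ points, and $f^o$ has positive margin on none of them.*
2. *Every update of budget $T$ on $D^u$ with $\mathrm{Gain}\ge1$ satisfies*
$$\mathrm{Drop}(z)\ge(1-\epsilon)\,\mathrm{Gain}.$$

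*Moreover, the inputs $z\in\mathcal X_\sigma$ that admit such a dataset have $P_\sigma$-probability at least $\exp(-C\log^3(2MT))$.*

A learner that reaches mean margin $\Gamma\ge1$ on $D^u$ therefore removes at least $(1-\epsilon)\Gamma$ from the margin of $z$. If that margin was smaller, $z$ is now misclassified. Both $f^o$ and $\eta$ may depend on all of $u_+,u_-,u_0$. The case $M=1$ is a lower bound on training time for plain gradient descent with any bounded kernel, including kernels of infinite width.

For scalar features $\phi=(\phi_1,\dots,\phi_M)$, a general preconditioner $0\preceq A\preceq I$ replaces $\sum_j\eta_jK_j(x,x')$ by $\phi(x)^\top A\phi(x')$. Call $A$ *$s$-local* if it is a sum of positive semidefinite matrices, each supported on at most $s$ coordinates. The blocks may overlap and may depend on the task.

**Corollary 3.4.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $d$ whenever $s\log(2MT)\le c\,d^{1/9}$. For any $M$ scalar features, with probability at least $1-\exp(-c\,d^{1/3})$, every $f^o$ and every $s$-local $A$ admit an old example and an update dataset satisfying conclusion 2 of Theorem 3.3. Again $f^o$ has positive margin on no point of the dataset.*

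A model of polynomial cost must therefore couple $\Omega(d^{1/9}/\log d)$ parameters. Coupling $d+1$ parameters is enough.

**Proposition 3.5.** *Let $d\ge64$ and $\phi(x)=(1,x)$. There is a rank-one preconditioner, depending only on $u_+$ and $u_-$, with the following property. On every $D^u\subseteq\mathcal X_0$, any gain $\Gamma>0$ is attainable with budget $3\Gamma$, and every update with gain $\Gamma$ changes each old prediction by at most $\Gamma/49$.*

## 4 Every Mixture of Fixed Kernels Interferes

**Intuition:** The rates choose a kernel $K$ from the cone spanned by $K_1,\dots,K_M$. The rate vector as a whole can encode the task. However, none of the fixed kernels can tell the three regions apart on small neighborhoods, and this property survives nonnegative combinations. It also holds for products of the $K_j$, and hence for powers of $K$.

**Proof Sketch:** We first show that the moments of $K$ between old and new inputs match its moments among new inputs. We then look at the new inputs that have similarity about $\tau$ to one old input. To avoid forgetting, they must be noticeably more similar to each other than $\tau$. The Schur product theorem shows that this forces the higher moments to grow at a strictly faster rate. The rate is bounded, so it cannot keep increasing. Proofs are in the appendix.

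### 4.1 Fixed Features Cannot Tell the Regions Apart

For $w\in\mathcal X$, let $P_{a,w}$ be the product distribution with mean $w/2+\rho u_a$. Its average over uniform $w$ is $P_a$. Let $\mu_{a,w}$ be the restriction of $P_{a,w}$ to $\mathcal X_a$, without renormalization. For a Hilbert-valued map $\psi$, define
$$m_a[\psi](w)=\sum_x\mu_{a,w}(x)\psi(x).$$
Norms and inner products of such functions are those of $L^2$ over uniform $w$.

Let $\mathcal E$ be the event that $|\langle u_a,u_b\rangle|\le d/200$ for all $a\ne b$. Hoeffding's inequality gives $\Pr[\mathcal E]\ge1-6e^{-d/80000}$. On $\mathcal E$ it also gives
$$P_a(\mathcal X\setminus\mathcal X_a)\le\zeta:=6\exp(-d^{1/3}/80000).\tag{1}$$

**Lemma 4.1.** *Let $\delta\in(0,1)$, let $c_1>0$ be sufficiently small in terms of $\delta$, and put $k=c_1d^{1/3}$. For large $d$ and any fixed $\psi$ with $\|\psi(x)\|\le1$, the probability that $\mathcal E$ holds and*
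$$\|m_\sigma[\psi]-m_0[\psi]\|\le\delta\,\|m_0[\psi]\|+e^{-k}$$
*fails for some $\sigma\in\{+,-\}$ is at most $3e^{-k}$.*

### 4.2 Matching Moments Force Interference

Let $K$ be a positive semidefinite kernel. For an integer $s\ge0$, let $\Phi_s$ be a feature map of the entrywise power $K^s$, with $K^0=1$. Put
$$m_a^s=m_a[\Phi_s],\qquad e_s=\mathbb E_w\sum_{x,x'}\mu_{0,w}(x)\mu_{0,w}(x')\,|K(x,x')|^s .$$

**Lemma 4.2.** *Let $0<\delta\le1/36$ and let $N\ge2/\delta$ be an integer. Let $q$ be the least even integer that is at least $(20/\delta)\ln N$, and put $S=2q\lceil\ln N/\ln(1+\delta)\rceil$. Suppose that $|K|\le1$, that $K-1/N$ is a positive semidefinite kernel, that $e_0\ge1/2$, and that*
$$\|m_\pm^s-m_0^s\|\le2\delta\sqrt{e_s}\qquad(0\le s\le S).\tag{2}$$
*Then for every partition $\mathcal X_0=Z_+\cup Z_-$ there are a sign $\sigma$, a level $\tau\ge1/N$ and a set $V\subseteq\mathcal X_\sigma$ with $P_\sigma(V)\ge N^{-S-1}/32$ with the following property. For each $z\in V$ there are $x_1,\dots,x_{N^3}\in Z_\sigma$, not necessarily distinct, such that*
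$$K(z,x_i)\ge(1-\delta)\tau\ \text{ for all }i,\qquad K(x_i,x_l)\le(1+2\delta)\tau\ \text{ for all }i\ne l .$$

The points $x_i$ are essentially no more similar to each other than they are to $z$. This is why training on them moves the prediction at $z$.

## 5 RIDDLE Forgets on Average

In Theorem 3.3 the update dataset depends on the learner, and the drop is measured at one example. For hash tables, both qualifications can be removed.

Suppose the features are nonnegative and the loss is decreasing in the margin. Gradient steps on data with label $y$ then move every parameter in the direction of $y$. This remains true when the per-parameter rates change during the update. So $f^u=f^o+y\Delta$, where $\Delta$ is a nonnegative combination of the features. Let $\bar P_a$ be $P_a$ conditioned on $\mathcal X_a$.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $d$. Fix $\phi_1,\dots,\phi_M:\mathcal X\to[0,1]$ and $T\ge1$ with $MT\le\exp(c\,d^{1/3})$. With probability at least $1-\exp(-c\,d^{1/3})$, every $\Delta=\sum_jb_j\phi_j$ with $0\le b_j\le T$ satisfies*
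$$\mathbb E_{\bar P_\pm}\Delta\ \ge\ (1-\epsilon)\,\mathbb E_{\bar P_0}\Delta-\epsilon .$$

The mean margin of the old class $-y$ thus falls by almost the mean margin gained on the new definition. Once it reaches zero, Jensen's inequality shows that any convex decreasing loss on that class is at least that of the zero predictor. The theorem holds for every fixed representation, so it also holds for random hash functions drawn independently of the task.

This is consistent with the forgetting bound of [12, Theorem 3.3]. The kernel density of the new data may be small at old inputs. On this task it is then about equally small, on average, at fresh inputs from the new definition.

## 6 Conclusion

On a linearly separable task, no fixed representation of polynomial size lets per-parameter importance protect old definitions while new ones are learned in polynomial time. A single stored direction does. Better hash functions and better counting rules cannot close this gap.

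The bounds do not cover replay or features trained on the old data. For signed features, the rates must be chosen before the update data arrive, and the conclusion concerns individual old examples. We do not claim that the exponent $1/9$ is optimal.

## A Appendix

We use Bonami's hypercontractive inequalities [15, Chapter 9]. For a real function $g(u)=\sum_J\hat g_Ju^J$ on the uniform cube, $r\ge2$ and $0\le\vartheta\le1$,
$$\|g\|_r^2\le\sum_J(r-1)^{|J|}\hat g_J^2,\qquad \sum_J\vartheta^{|J|}\hat g_J^2\le\|g\|_{1+\vartheta}^2 .\tag{3}$$
The first inequality extends to Hilbert-valued $g$, by applying it to each coordinate and using the triangle inequality in $L^{r/2}$. We also use the Schur product theorem: an entrywise product of positive semidefinite kernels is positive semidefinite.

### A.1 Proof of Lemma 4.1

Write $\psi(x)=\sum_I\hat\psi_Ix^I$, so that $\sum_I\|\hat\psi_I\|^2\le1$. For $u\in\mathcal X$, let $F(u)$ be the function
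$$w\mapsto\sum_I\hat\psi_I\,(w/2+\rho u)^I .$$
Then $F(u_a)(w)$ is the mean of $\psi$ under $P_{a,w}$. Expand $F(u)=\sum_JF_Ju^J$. Orthogonality of the monomials in $w$ gives
$$\|F_J\|^2=\rho^{2|J|}\sum_{I\supseteq J}4^{-|I\setminus J|}\|\hat\psi_I\|^2 .$$
Applying (3) with $r=k$ yields
$$\big(\mathbb E_u\|F(u)-F_\emptyset\|^k\big)^{2/k}\le\sum_I\|\hat\psi_I\|^2\Big[(\tfrac14+k\rho^2)^{|I|}-4^{-|I|}\Big].$$

Note that $k\rho=c_1$, and put $\beta=e^{32c_1^2}-1$. For $|I|\le8k$, the bracket is at most $\beta\,4^{-|I|}$. For $|I|>8k$, it is at most $2^{-8k}$, because $k\rho^2\le1/4$. The sum is therefore at most $\beta\|F_\emptyset\|^2+2^{-8k}$. By Markov's inequality, with probability at least $1-3e^{-k}$, all three values of $a$ satisfy
$$\|F(u_a)-F_\emptyset\|\le e\big(\sqrt\beta\,\|F_\emptyset\|+2^{-4k}\big).$$

On $\mathcal E$, inequality (1) gives $\|m_a[\psi]-F(u_a)\|^2\le\mathbb E_wP_{a,w}(\mathcal X\setminus\mathcal X_a)\le\zeta$. Take $c_1<1/160000$ small enough that $e\sqrt\beta\le\delta/3$. For large $d$,
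$$\|m_a[\psi]-F_\emptyset\|\le\tfrac\delta3\|F_\emptyset\|+\tfrac13e^{-k}.$$
The case $a=0$ implies $\|F_\emptyset\|\le\frac32\|m_0[\psi]\|+\frac12e^{-k}$. The triangle inequality completes the proof. □

### A.2 Proof of Lemma 4.2

**Choosing the level:** By Cauchy–Schwarz, the ratios $\tau_s=e_{s+1}/e_s$ are nondecreasing. They are at most $1$. Since $K-1/N$ is positive semidefinite, $\tau_0\ge1/N$. In particular,
$$e_s\ge N^{-s}/2.\tag{4}$$
This part of the argument does not use (2).

Since $\tau_S/\tau_0\le N$, two consecutive terms of $\tau_0,\tau_{2q},\tau_{4q},\dots,\tau_S$ have ratio at most $1+\delta$. Call their indices $p-q$ and $p+q$, and set $\tau=\tau_{p-q}$. Then $p$ and $p\pm q$ are even, and
$$e_{p-q}\le\tau^{-q}e_p,\qquad e_{p+1}\le2\tau e_p,\qquad e_{p+q}\le\big((1+\delta)\tau\big)^qe_p .\tag{5}$$

**Finding similar old and new inputs:** Let $n_\sigma^s=m_0[\mathbb 1_{Z_\sigma}\Phi_s]$. Both $\|n_\sigma^s\|^2$ and $\|m_0^s\|^2$ are at most $e_s$. Since $n_+^s+n_-^s=m_0^s$ and $p$ is even,
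$$\sum_{\sigma=\pm}\Big(\langle m_0^p,n_\sigma^p\rangle+\tfrac1\tau\langle m_0^{p+1},n_\sigma^{p+1}\rangle\Big)=e_p+\tfrac1\tau\|m_0^{p+1}\|^2\ge e_p .$$
Fix a sign $\sigma$ whose term is at least $e_p/2$. For a function $H(z,x)$, write
$$[H]=\mathbb E_w\sum_z\sum_{x\in Z_\sigma}\mu_{\sigma,w}(z)\mu_{0,w}(x)H(z,x).$$
Thus $[K^s]=\langle m_\sigma^s,n_\sigma^s\rangle\le2e_s$ for $s\le S$, by (2).

Let $Q=K^p(1+K/\tau)$. Replacing $m_0$ by $m_\sigma$ in the chosen term, and using (2) and (5), gives
$$[Q]\ge e_p/2-2\delta e_p-2\delta e_{p+1}/\tau\ge(\tfrac12-6\delta)e_p .$$
Put $t=(1-\delta)\tau$ and split the pairs $(z,x)$ into three groups.

- If $|K|<t$, then $Q\le2t^qK^{p-q}$. By (5), these pairs contribute at most $4(1-\delta)^qe_p\le\delta e_p$.
- If $K\le-t$, then $Q\le\delta K^p$. These pairs contribute at most $2\delta e_p$.
- If $K\ge t$, then $Q\le2NK^p$.

The last group contributes at least $(\frac12-9\delta)e_p\ge e_p/4$. Hence
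$$\big[K^p\,\mathbb 1[K\ge t]\big]\ge\frac{e_p}{8N}.\tag{6}$$

**Bounding similarity within a neighborhood:** Fix $w$ and abbreviate $\mu=\mu_{\sigma,w}$. Define $D_w(z)=\sum_{z'}\mu(z')K(z,z')^p$, which is positive on the support of $\mu$. All sums over $z$ below are over this support.

The entries of $K^p$ are nonnegative. So for any real function $b$, the inequality $2b(z)b(z')\le b(z)^2+b(z')^2$ gives
$$\Big\|\sum_z\mu(z)b(z)\Phi_p(z)\Big\|^2\le\sum_z\mu(z)D_w(z)b(z)^2 .$$
Given a vector $v$, take $b(z)=\langle v,\Phi_p(z)\rangle/D_w(z)$ and call the right side $B$. Then
$$B=\Big\langle v,\sum_z\mu(z)b(z)\Phi_p(z)\Big\rangle\le\|v\|\sqrt B .$$
Therefore $\sum_z\mu(z)\langle v,\Phi_p(z)\rangle^2/D_w(z)\le\|v\|^2$ for all $v$. It follows that the kernel
$$K(x,x')^p-\sum_z\frac{\mu(z)}{D_w(z)}K(z,x)^pK(z,x')^p$$
is positive semidefinite.

Multiply this kernel entrywise by $K^q$, sum against $\mu_{0,w}\times\mu_{0,w}$, and average over $w$. By the Schur product theorem the result is nonnegative. All subtracted terms are nonnegative, so the inequality survives if we keep only some of them. With
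$$\nu_{w,z}(x)=\mu_{0,w}(x)K(z,x)^p\,\mathbb 1[x\in Z_\sigma,\ K(z,x)\ge t],$$
we obtain
$$e_{p+q}\ge\mathbb E_w\sum_z\frac{\mu_{\sigma,w}(z)}{D_w(z)}\sum_{x,x'}\nu_{w,z}(x)\nu_{w,z}(x')K(x,x')^q .\tag{7}$$

**Extracting the points:** Let $\gamma=\gamma(w,z)\le1$ be the total mass of $\nu_{w,z}$, and write $\int$ for $\mathbb E_w\sum_z\mu_{\sigma,w}(z)$. By (6) and (2),
$$\int\gamma\ge\frac{e_p}{8N},\qquad\int D=\|m_\sigma^p\|^2\le2e_p .$$

Call a pair $(w,z)$ with $\gamma>0$ *crowded* if two independent draws from $\nu_{w,z}/\gamma$ satisfy $K(x,x')>(1+2\delta)\tau$ with probability at least $N^{-6}$. By (7), (5) and the choice of $q$,
$$\int_{\rm crowded}\frac{\gamma^2}{D}\le N^6\Big(\frac{1+\delta}{1+2\delta}\Big)^qe_p\le N^6e^{-\delta q/2}e_p\le N^{-4}e_p .$$
Cauchy–Schwarz and $N\ge72$ now give $\int_{\rm crowded}\gamma\le\sqrt2\,e_p/N^2\le e_p/(16N)$.

The uncrowded pairs with $\gamma>0$ therefore have measure at least $e_p/(16N)$, which is at least $N^{-S-1}/32$ by (4). Let $V$ be the set of inputs $z$ that occur in such pairs. Since $\mathbb E_w\mu_{\sigma,w}\le P_\sigma$, the set $V$ has the required probability.

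For an uncrowded pair, draw $N^3$ points independently from $\nu_{w,z}/\gamma$. They all lie in $Z_\sigma$ and satisfy $K(z,x_i)\ge t$. By a union bound, with positive probability no two of them have similarity above $(1+2\delta)\tau$. □

### A.3 Proof of Theorem 3.3

Set $\delta=\epsilon/40$ and $N=\lceil2MT/\delta\rceil$. Take $k$ from Lemma 4.1 and $S$ from Lemma 4.2. Since $S\ln N=O_\delta(\log^3N)$, a small enough $c$ ensures $N^S\le e^{k/2}$ for large $d$.

**One event for all rates:** Add the constant feature $\phi_0=1$. Apply Lemma 4.1 to every tensor product $\psi_J=\phi_{j_1}\otimes\dots\otimes\phi_{j_S}$ with indices in $\{0,\dots,M\}$. Shorter products are included by padding with $\phi_0$. There are at most $N^S$ products. So $\mathcal E$ and all the resulting inequalities hold with probability at least $1-3e^{-k/2}-6e^{-d/80000}$. Fix a task in this event. The rest of the argument is deterministic.

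Given $\eta$, set $\kappa_0=1/N$, $\kappa_j=\eta_j/(2M)$ and $K=\sum_{j=0}^M\kappa_jK_j$. Then $\sum_j\kappa_j\le1$, $|K|\le1$, and $K-1/N$ is positive semidefinite. By (1), $e_0\ge(1-\zeta)^2\ge1/2$.

A feature map of $K^s$ is $\Phi_s=\bigoplus_J\sqrt{\kappa_J}\,\psi_J$, where $J$ ranges over $s$-tuples and $\kappa_J=\kappa_{j_1}\cdots\kappa_{j_s}$. Since $\sum_J\kappa_J\le1$, Minkowski's inequality gives
$$\|m_\pm^s-m_0^s\|\le\delta\|m_0^s\|+e^{-k}\qquad(s\le S).$$
By (4), $e_s\ge e^{-k/2}/2$, so $e^{-k}\le\delta\sqrt{e_s}$ for large $d$. This proves (2).

**The dataset:** Apply Lemma 4.2 with $Z_+=\{x\in\mathcal X_0:f^o(x)\ge0\}$ and $Z_-=\mathcal X_0\setminus Z_+$. The set $V$ has the probability claimed in the theorem. Fix $z\in V$ and its points $x_i$.

By the pigeonhole principle, at least $N^2$ indices have $K(z,x_i)\in[h,h+1/N]$ for a common $h\ge(1-\delta)\tau$. Let $\pi$ be a probability distribution on these indices that minimizes $\sum_{i,l}\pi_i\pi_lK(x_i,x_l)$, and let $\lambda$ be the minimum. Positive semidefiniteness of $K-1/N$ and comparison with the uniform distribution give
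$$1/N\le\lambda\le(1+2\delta)\tau+N^{-2}\le(1+3\delta)\tau .$$
First-order optimality gives
$$\sum_l\pi_lK(x_i,x_l)=\lambda\quad\text{whenever }\pi_i>0.\tag{8}$$

Let $D^u$ consist of the points with $\pi_i>0$, with weights $\pi$ and label $-\sigma$, merging repeated points. It has at most $N^3$ points and lies in $Z_\sigma$. This proves conclusion 1.

**The update:** Every update of budget $T$ has the form
$$-\sigma(f^u-f^o)=\sum_{i:\,\pi_i>0}a_i\big(K(x_i,\cdot)-1/N\big),\qquad\sum_i|a_i|\le2MT\le\delta N .$$
Let $\bar a=\sum_ia_i$. By (8), $\mathrm{Gain}=\bar a(\lambda-1/N)$. If $\mathrm{Gain}\ge1$, then $\bar a>0$ and $\bar a\ge\mathrm{Gain}/\lambda$. Each value $K(x_i,z)-1/N$ is within $1/N$ of $h$. Hence
$$\mathrm{Drop}(z)\ge\bar ah-\delta\ge\frac{1-\delta}{1+3\delta}\,\mathrm{Gain}-\delta\ge(1-5\delta)\,\mathrm{Gain}.$$
This proves conclusion 2. □

### A.4 Proof of Corollary 3.4

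We may assume $s\le M$. Diagonalizing each block gives $A=\sum_l\lambda_lv_lv_l^\top$, where the $v_l$ are $s$-sparse unit vectors, $\lambda_l\ge0$ and $\sum_l\lambda_l=\operatorname{tr}A\le M$.

Let $\xi=\epsilon/(8M^2T)$. For each set of $s$ coordinates, fix a $\xi$-net of its unit sphere. Together the nets have at most $(3M/\xi)^s$ vectors $v$. Each defines a feature $\langle v,\phi\rangle/\sqrt s$ that is bounded by $1$ and does not depend on the task.

Round each $v_l$ to the net on a set containing its support. This changes each kernel entry by at most $2\xi sM$, and so changes each updated prediction by at most $\epsilon/4$. The rounded kernel is $sM$ times a combination of the new features' kernels with rates in $[0,1]$.

Apply Theorem 3.3 to the new features with accuracy $\epsilon/2$ and budget $2M^2T$. Its size condition follows from $s\log(2MT)\le c\,d^{1/9}$ when $c$ is small. If the original update has gain at least $1$, then twice the rounded update is within this budget and has gain at least $1$. Undoing the doubling and the rounding gives
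$$\mathrm{Drop}(z)\ge(1-\epsilon/2)\,\mathrm{Gain}-\epsilon/2\ge(1-\epsilon)\,\mathrm{Gain}.\qquad□$$

### A.5 Proof of Proposition 3.5

Let $v=\big(1,-(u_++u_-)/(\rho d)\big)$ and $g(x)=\langle v,(1,x)\rangle$. Then $\|v\|^2\le1+4d^{-1/3}\le2$, so $A=vv^\top/2$ satisfies $A\preceq I$. By the definition of the regions, $|g|\le0.02$ on $\mathcal X_+\cup\mathcal X_-$ and $g\ge0.98$ on $\mathcal X_0$.

Every update adds a multiple of $g$. An update with gain $\Gamma$ therefore changes old predictions by at most $0.02\,\Gamma/0.98=\Gamma/49$. The choice $\alpha_x=yT\pi(x)$ has gain at least $0.98^2\,T/2>T/3$, and scaling it down gives any smaller positive gain. □

### A.6 Proof of Theorem 5.1

Take $c_1$, $k$ and $\beta$ as in Section A.1 with $\delta=\epsilon$, and put $\vartheta=k\rho^2\le1/4$. Fix one feature $\phi$, let $m$ be its uniform mean, and let $g(u)$ be its mean under the product distribution with mean $\rho u$. Both inequalities in (3), together with $0\le\phi\le1$, give
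$$\|g-m\|_k^2\le\sum_{J\ne\emptyset}\vartheta^{|J|}\hat\phi_J^2\le m^{2/(1+\vartheta)}-m^2\le m^{2-2\vartheta}-m^2 .$$
The right side is at most $\beta m^2$ if $m\ge e^{-2k}$, and at most $e^{-3k}$ otherwise.

On $\mathcal E$, conditioning $P_a$ on $\mathcal X_a$ changes the mean of $\phi$ by at most $\zeta$. By Markov's inequality, outside an event of probability $3e^{-k}$, on $\mathcal E$ we have
$$|\mathbb E_{\bar P_a}\phi-m|\le\tfrac\epsilon3m+\tfrac13e^{-k}\qquad\text{for all }a .$$
These inequalities imply $\mathbb E_{\bar P_\pm}\phi\ge(1-\epsilon)\mathbb E_{\bar P_0}\phi-e^{-k}$.

Choose $c$ so that $MT\le e^{k/2}$, and take a union bound over the $M$ features. Summing the inequalities with weights $b_j\in[0,T]$ leaves an additive error of at most $MTe^{-k}\le\epsilon$ for large $d$. □
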